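# Proximal Splitting Meets Summable Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance-reduced three operator splitting (VR-TOS) of Pedregosa, Fatras and Casotto minimizes a smooth finite sum plus several proximal terms. With step size $1/(3L)$ it converges at rate $\mathcal O(1/t)$ on convex problems, and linearly under further assumptions. We give a short, self-contained proof of these guarantees. It rests on one inequality used twice. At a solution, the inequality shows that the total variance along the trajectory is finite. At an arbitrary point, it turns this fact into the $\mathcal O(1/t)$ rate, with no Lyapunov function and no parameters to tune. The linear rate and the residual bound for the sparse variant each take a few more lines. No constant gets worse, and the sublinear rates extend to every step size below $1/(2L)$.

## 1 Introduction

The three operator splitting of Davis and Yin (2017) minimizes a sum of one smooth and two non-smooth convex functions, accessing the latter through separate proximal operators. Variance-reduced methods such as SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) replace the gradient of a finite sum by a cheap estimate while keeping a constant step size. Pedregosa, Fatras and Casotto (2019), abbreviated PFC below, combined the two in VR-TOS and showed that the combination keeps the rates of the full gradient method.

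Their proof of the $\mathcal O(1/t)$ rate passes through seven lemmas specific to the method. These include two distance recursions, two variance bounds and an auxiliary table of Bregman divergences. The pieces are assembled into a three-term Lyapunov function with the help of four tuned constants. Later analyses of related methods are more modular, but they use smaller step sizes and weaker optimality criteria.

Our **main contribution** is a short proof of the full result. Let $\mathcal W$ be the accumulated squared distance from the gradient estimate to the gradient at a solution $x^\star$. Let $\mathcal S$ be the accumulated value of $\langle\nabla f(z_t)-\nabla f(x^\star),z_t-x^\star\rangle$, where $f$ is the smooth term and $z_t$ the iterate. For step size $\gamma$, the splitting and the estimator give, respectively,

$$2\gamma\,\mathcal S\le \gamma^2\,\mathcal W+\text{const},\qquad \mathcal W\le 4L\,\mathcal S+\text{const}.$$

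Hence $\mathcal W$ is bounded as soon as $\gamma<1/(2L)$. The noise then adds only a constant to the telescoping sum of the deterministic analysis.

The rest of the paper has three parts.

- *Method.* §2 recalls the dense and sparse algorithms, and §3 reviews earlier analyses.
- *Analysis.* §4 states the theorems and compares them with those of PFC.
- *Proofs.* The appendices prove everything from textbook facts.

### 1.1 Definitions and notation

A function is $L$-smooth if it has an $L$-Lipschitz gradient. For a positive definite matrix $A$ we write $\|x\|_A^2=\langle x,Ax\rangle$ and

$$\operatorname{prox}^A_{\gamma\varphi}(y)=\arg\min_z\Big\{\varphi(z)+\tfrac1{2\gamma}\|z-y\|_A^2\Big\},$$

omitting $A$ when it is the identity. The Fenchel conjugate of $h$ is $h^*$. We write $\mathbb E$ for the full expectation and $\mathbb E_t$ for the expectation given everything that precedes the random draws of iteration $t$.

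## 2 Methods

The problem is

$$\min_{x\in\mathbb R^p}\ \mathcal P(x)=f(x)+g(x)+h(x),\qquad f=\frac1n\sum_{i=1}^n\psi_i+\omega, \tag{OPT}$$

where $\psi_i$ and $\omega$ are smooth. VR-TOS starts from a vector $y_0$ and memory terms $\alpha_{1,0},\dots,\alpha_{n,0}$. Iteration $t$ draws an index $i$ uniformly at random and computes

$$
\begin{aligned}
z_t&=\operatorname{prox}_{\gamma h}(y_t), & v_t&=\nabla\psi_i(z_t)-\alpha_{i,t}+\bar\alpha_t+\nabla\omega(z_t),\\
x_t&=\operatorname{prox}_{\gamma g}(2z_t-y_t-\gamma v_t),\quad & y_{t+1}&=y_t+x_t-z_t,
\end{aligned}\tag{1}
$$

where $\bar\alpha_t=\frac1n\sum_j\alpha_{j,t}$.

The memory follows a *uniform $q$-memorization* scheme (Hofmann et al., 2015). Given the past, each $\alpha_{j,t}$ is replaced by $\nabla\psi_j(z_t)$ with probability $q/n>0$ and is otherwise kept. The replacements may depend on each other and on $i$. This covers the SAGA-like update, which replaces entry $i$, and the SVRG-like update, which replaces all entries or none.

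### 2.1 Sparse VR-TOS

Suppose that $g=\sum_Bg_B$ and $\omega=\sum_B\omega_B$ are separable over a partition of the coordinates into blocks. Let $T_i$ be a set of blocks containing all coordinates on which $\psi_i$ depends, with each block lying in some $T_i$. We use the following notation.

- $P_i$ is the projection onto the coordinates in $T_i$.
- $d_B=n/\#\{i:B\in T_i\}\ge1$, and $d=\max_Bd_B$.
- $D$ is the diagonal matrix equal to $d_B$ on block $B$, and $D_i=P_iD$.
- $\varphi_i=\sum_{B\in T_i}d_Bg_B$ is the reweighted penalty of Pedregosa et al. (2017).

The sparse iteration is

$$
\begin{aligned}
z_t&=\operatorname{prox}^{D^{-1}}_{\gamma h}(y_t), & v_t&=\nabla\psi_i(z_t)-\alpha_{i,t}+D_i(\bar\alpha_t+\nabla\omega(z_t)),\\
x_t&=\operatorname{prox}_{\gamma\varphi_i}(2z_t-y_t-\gamma v_t),\quad & y_{t+1}&=y_t+P_i(x_t-z_t).
\end{aligned}\tag{2}
$$

Each $\alpha_{i,0}$ is taken to be supported on $T_i$. PFC use this tacitly, and their estimator is biased in general without it. With a single block we have $P_i=D=I$, $d=1$ and $\varphi_i=g$, so (1) is a special case of (2).

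## 3 Related work

Table 1 lists the closest analyses in the convex case. We know of no earlier proof of the full statements of PFC other than their own.

| Analysis | Step size | Criterion with rate $\mathcal O(1/t)$ | Sparse updates |
|---|---|---|---|
| PFC | $1/(3L)$ | gap at every test point | yes |
| Mishchenko and Richtárik (2019) | $\le1/(6L)$ | Bregman divergence of $f$ to a solution | no |
| Salim et al. (2022) | $\le1/(8L)$ | gap or Bregman divergences at a saddle point | no |
| This work | $<1/(2L)$ | gap at every test point | yes |

*Table 1. The middle rows concern more general problem templates, specialized here to SVRG-type estimators. The third column refers to dense updates.*

The ingredients of our proof have precedents. One-step inequalities like Lemma 1 underlie the analyses of Pedregosa and Gidel (2018), PFC, and Yurtsever et al. (2021). Dai and Yan (2026) work with distances to both a test point and a saddle point for deterministic primal-dual methods. In the dense case, Lemma 2(a) also follows from the fundamental equality in Salim et al. (2022). The variance identity (6) is Lemma 3 of PFC, and we reprove it in one line.

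On the estimator side, we track squared memory errors as Hofmann et al. (2015) do. Fareed and Lodhi (2026) give a short exposition of this approach for smooth SAGA with step size $1/(6L)$. That cocoercivity permits step sizes up to $1/(2L)$ appears in Davis (2016) and, for strongly convex proximal problems, in Morin and Giselsson (2020). The unequal weights in our proof of the linear rate are those of Defazio et al. (2014).

Summing over time is in the spirit of the epoch argument of Johnson and Zhang (2013). Cevher et al. (2018) take summable variance as a *hypothesis* for the convergence of stochastic splitting. What we add is that, for dense and sparse VR-TOS alike, an explicit bound on the total variance follows from the same inequality that gives the rate. This bound replaces the Lyapunov analysis behind the sublinear rates.

## 4 Analysis

We work under the assumptions of PFC and suppose that (OPT) has a minimizer.

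**Assumption 1: Regularity.** Each $\psi_i$ is convex and $L_\psi$-smooth, $\omega$ is convex and $L_\omega$-smooth, and $g,h$ are proper, convex and lower semicontinuous.

**Assumption 2: Qualification.** The relative interiors of $\operatorname{dom}g$ and $\operatorname{dom}h$ intersect.

We need some **extra notation**. Let $L=L_\psi+dL_\omega$ and $u_t=D^{-1}(y_t-z_t)/\gamma$. The Lagrangian and the splitting operator are

$$\mathcal L(x,u)=f(x)+g(x)+\langle x,u\rangle-h^*(u),$$

$$G_\gamma(y)=y-z+\operatorname{prox}^{D^{-1}}_{\gamma g}\big(2z-y-\gamma D\nabla f(z)\big),\qquad z=\operatorname{prox}^{D^{-1}}_{\gamma h}(y).$$

Let $y^\star$ be any fixed point of $G_\gamma$, and let $x^\star=\operatorname{prox}^{D^{-1}}_{\gamma h}(y^\star)$, which solves (OPT) by Appendix B. Put

$$R=\|y_0-y^\star\|,\qquad H_0=\frac1{2nL}\sum_{i=1}^n\|\alpha_{i,0}-\nabla\psi_i(x^\star)\|^2,$$

$$K=R^2+\frac{2\gamma n}{q}H_0,\qquad\theta=\frac1{2\gamma L}-1.$$

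Thus $\theta>0$ when $\gamma<1/(2L)$, and $\theta=1/2$ when $\gamma=1/(3L)$. The symbols $\bar x_t,\bar u_t,\bar z_t$ denote averages over iterations $0,\dots,t$.

**Sublinear convergence.** The main theorem concerns arbitrary convex objectives.

**Theorem 1.** *Run VR-TOS (1) with $0<\gamma<1/(2L)$. For all $(x,u)\in\operatorname{dom}g\times\operatorname{dom}h^*$, with $y=x+\gamma u$,*

$$\mathbb E\big[\mathcal L(\bar x_t,u)-\mathcal L(x,\bar u_t)\big]\le\frac1{\gamma(t+1)}\Big(\frac12\|y_0-y\|^2+\frac K\theta\Big).\tag{3}$$

*If $h$ is $\beta_h$-Lipschitz, then also*

$$\mathbb E\,\mathcal P(\bar x_t)-\mathcal P(x^\star)\le\frac1{\gamma(t+1)}\Big(2K+\frac K\theta+2\gamma^2\beta_h^2\Big).\tag{4}$$

For sparse updates the criterion is the operator residual.

**Theorem 2.** *Run either variant with $0<\gamma<1/(2L)$. Then*

$$\sum_{k\ge0}\mathbb E\|y_k-G_\gamma(y_k)\|^2\le\Big(1+\frac2\theta\Big)dK.\tag{5}$$

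*In particular, $\min_{k\le t}\mathbb E\|y_k-G_\gamma(y_k)\|\le\sqrt{(1+2/\theta)dK/(t+1)}$. Moreover, $z_t$ converges almost surely to a solution of (OPT).*

**Linear convergence.** Strong convexity of the smooth terms and smoothness of $h$ give a geometric rate.

**Theorem 3.** *Let each $\psi_i$ be $\mu_\psi$-strongly convex and $\omega$ be $\mu_\omega$-strongly convex, with $\mu=\mu_\psi+\mu_\omega>0$. Let $h$ be $L_h$-smooth. For either variant and $0<\gamma\le1/(3L)$,*

$$\mathbb E\|z_t-x^\star\|^2\le(1-\rho)^t\,d\Big(R^2+\frac{4\gamma^2Ln}{q}H_0\Big),\qquad\rho=\min\Big\{\frac q{4n},\ \frac{3\gamma^2L\mu}{d(1+\gamma dL_h)^2}\Big\}.$$

### 4.1 Discussion

**Comparison of convergence rates.** Table 2 specializes the theorems to the step size of PFC. Every entry is at least as strong as theirs. For the last two rows this follows from $\gamma\mu\le1/3$ and $d\ge1$.

| Quantity | PFC | This work |
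|---|---|---|
| $(t+1)\times$ gap | $\frac{3L}2\lVert y_0-y\rVert^2+15LR^2+10H$ | $\frac{3L}2\lVert y_0-y\rVert^2+6LR^2+4H$ |
| $(t+1)\times$ objective error | $3L\lVert z_0-x^\star\rVert^2+15LR^2+10H+\frac{2\beta_h^2}{3L}$ | $12LR^2+8H+\frac{2\beta_h^2}{3L}$ |
| $(t+1)\times$ squared residual | $d\,(10R^2+\frac5LH)$ | $d\,(5R^2+\frac{10}{3L}H)$ |
| Linear rate, prefactor | $d\,(R^2+2\gamma(1-\gamma\mu)H)$ | $d\,(R^2+\frac43\gamma H)$ |
| Linear rate, $\rho$ | $\min\{\frac q{4n},\frac{\gamma\mu}{d^3(1+\gamma L_h)^2}\}$ | $\min\{\frac q{4n},\frac{\gamma\mu}{d(1+\gamma dL_h)^2}\}$ |

*Table 2. Bounds for $\gamma=1/(3L)$, with $H=nH_0/q$.*

**Reading of the original statements.** Besides evident misprints, such as a missing $\nabla$ in $H_0$, the PFC column incorporates three necessary corrections.

1. Their objective bound is printed without an expectation, but it cannot hold on every run. With the SVRG-like update and $\alpha_0=0$, there is a positive probability that the method sees only $\psi_1$ up to time $t$.
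2. Their residual bound prints the factor $1/(Lq(t+1))$ twice. Their proof and their stated $\mathcal O(1/\sqrt t)$ rate have it once.
3. Their linear bound omits a division by the Lyapunov weight $q/(2\gamma(1-\gamma\mu)n)$.

To see that the last two corrections are needed, multiply all the functions and $\alpha_0$ by $\lambda$, and divide $\gamma$ by $\lambda$. The iterates $y_t,z_t$ do not change, yet the two printed bounds tend to zero as $\lambda\to\infty$ and $\lambda\to0$, respectively.

**Random test points.** Passing from (3) to (4) requires a dual point that depends on $\bar x_t$. Such a point cannot simply be substituted into a bound on an expectation. Our proof permits it because the gap inequality holds on every run and its martingale term does not involve $u$.

**An objective rate for sparse updates.** PFC conjecture that the sparse variant also converges at rate $\mathcal O(1/t)$. The same lemmas confirm this for the averaged objective when $g$ is Lipschitz, as group lasso penalties are. Theorems 1–3 do not depend on this by-product.

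**Proposition 1.** *If $g$ is $\beta_g$-Lipschitz and $\gamma=1/(3L)$, then Sparse VR-TOS satisfies*

$$\mathbb E\,\mathcal P(\bar z_t)-\mathcal P(x^\star)\le\frac{\frac92LK+8d\beta_g\sqrt K}{t+1}.$$

## 5 Future work

We have not determined whether $1/(2L)$ is the largest step size threshold valid for all memorization schemes. It would also be useful to remove the Lipschitz assumption from Proposition 1. This requires a different criterion or output point, since $\bar z_t$ may lie outside $\operatorname{dom}g$.

---

# Supplementary material

**Outline.** Appendix A lists the standard facts we use. Appendix B unwinds the definition of a fixed point. Appendix C contains the proofs, and within it Theorem 1 needs only C.1 and C.3. A reader interested in dense updates can set $P_i=D_i=D=I$ and $\varphi_i=g$ throughout.

## Appendix A. Basic definitions and properties

For (F1) see Bauschke and Combettes (2017). For (F2) and (F3) see Nesterov (2004, §2.1).

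**(F1)** Let $\varphi$ be proper, convex and lower semicontinuous.

- $z=\operatorname{prox}^A_{\gamma\varphi}(y)$ if and only if $A(y-z)/\gamma\in\partial\varphi(z)$.
- $\partial\varphi$ is monotone, and both $\operatorname{prox}^A_{\gamma\varphi}$ and $\mathrm{Id}-\operatorname{prox}^A_{\gamma\varphi}$ are nonexpansive in $\|\cdot\|_A$.
- $\varphi(z)+\varphi^*(u)\ge\langle z,u\rangle$, with equality exactly when $u\in\partial\varphi(z)$, or equivalently $z\in\partial\varphi^*(u)$.

**(F2)** If $F$ is convex and $L$-smooth, then

$$\|\nabla F(a)-\nabla F(b)\|^2\le L\langle\nabla F(a)-\nabla F(b),a-b\rangle,$$

$$F(a)-F(b)\le\langle\nabla F(c),a-b\rangle+\tfrac L2\|a-c\|^2.$$

**(F3)** If $F$ is also $\mu$-strongly convex and $s=\langle\nabla F(a)-\nabla F(b),a-b\rangle$, then

$$\mu s\le\|\nabla F(a)-\nabla F(b)\|^2\le(L+\mu)s-L\mu\|a-b\|^2.$$

We also use the decomposition of a second moment into variance and squared mean, in its sparse form. By definition, $\mathbb E_tP_i=D^{-1}$, $\mathbb E_tD_i=I$ and $\mathbb E_tD_i^2=D$. If a random vector $\zeta$ satisfies $\zeta=P_i\zeta$ and $\mathbb E_t\zeta=m$, then

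$$\mathbb E_t\|\zeta\|^2=\mathbb E_t\|\zeta-D_im\|^2+\mathbb E_t\|D_im\|^2,\tag{6}$$

because $\mathbb E_t\langle\zeta-D_im,D_im\rangle=\langle m,Dm\rangle-\langle m,Dm\rangle=0$.

Each iterate takes finitely many values, so all the expectations below exist.

## Appendix B. Fixed point characterization

By (F1), $u_t\in\partial h(z_t)$ and $y_t=z_t+\gamma Du_t$. Applying (F1) to both proximal operators in $G_\gamma$ shows that $y^\star$ is a fixed point exactly when

$$y^\star=x^\star+\gamma Du^\star,\qquad u^\star\in\partial h(x^\star),\qquad s^\star:=-\nabla f(x^\star)-u^\star\in\partial g(x^\star).\tag{7}$$

Such an $x^\star$ minimizes $\mathcal P$. Conversely, Assumption 2 and the subdifferential sum rule provide such a $u^\star$ for every minimizer.

The constant $H_0$ does not depend on the minimizer chosen. Indeed, $\mathcal P$ is constant on the segment between two minimizers, so each convex summand $\psi_i$ is affine there. By (F2), its gradients at the endpoints agree.

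## Appendix C. Iteration complexity analysis

**Extra notation for this section.**

$$\Delta_t=y_{t+1}-y_t,\qquad w_t=v_t-D_i\nabla f(x^\star),\qquad m_t=\nabla f(z_t)-\nabla f(x^\star),$$

$$S_t=\langle m_t,z_t-x^\star\rangle\ge0,\qquad M_t=\frac1n\sum_j\|\alpha_{j,t}-\nabla\psi_j(x^\star)\|^2.$$

The vectors $\Delta_t,v_t,w_t$ are supported on $T_i$. We have $\mathbb E_tw_t=m_t$ and $M_0=2LH_0$. By (6), the noise $e_t=v_t-D_i\nabla f(z_t)=w_t-D_im_t$ satisfies

$$\mathbb E_te_t=0,\qquad\mathbb E_t\|e_t\|^2+\mathbb E_t\|D_im_t\|^2=\mathbb E_t\|w_t\|^2.\tag{8}$$

### C.1 Preliminaries

**Lemma 1 (One-step inequality).** *On every run, for all $x\in\operatorname{dom}g$ and $u\in\mathbb R^p$, with $y=x+\gamma Du$,*

$$
\begin{aligned}
&\varphi_i(x_t)-\varphi_i(x)+\langle v_t+D_iu,\,x_t-x\rangle+\langle D_i(u_t-u),\,z_t-x\rangle\\
&\qquad\le\frac1{2\gamma}\big(\|y_t-y\|^2-\|y_{t+1}-y\|^2-\|\Delta_t\|^2\big).
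\end{aligned}\tag{9}
$$

*Proof.* Since $\varphi_i$ depends only on the coordinates in $T_i$, the definition of $x_t$ gives $-\Delta_t/\gamma-D_iu_t-v_t\in\partial\varphi_i(x_t)$. By the subgradient inequality, the left side of (9) is at most

$$-\tfrac1\gamma\langle\Delta_t,x_t-x\rangle-\langle D_i(u_t-u),x_t-z_t\rangle=-\tfrac1\gamma\langle\Delta_t,y_{t+1}-y\rangle.$$

The equality holds because $\Delta_t=P_i(x_t-z_t)$ and $y_{t+1}=x_t+\gamma Du_t$ on $T_i$. Expanding $\|y_t-y\|^2=\|(y_{t+1}-y)-\Delta_t\|^2$ shows that this is the right side of (9). ∎

**Lemma 2 (Distance, estimator and memory).** *For every $\gamma>0$:*

*(a)* $\ \mathbb E_t\|y_{t+1}-y^\star\|^2+\mathbb E_t\|\Delta_t+\gamma w_t\|^2\le\|y_t-y^\star\|^2-2\gamma S_t+\gamma^2\mathbb E_t\|w_t\|^2$;

*(b)* $\ \mathbb E_t\|w_t\|^2\le2LS_t+2M_t$;

*(c)* $\ \mathbb E_tM_{t+1}\le(1-\frac qn)M_t+\frac qnLS_t$.

*Proof.* (a) At $(x,u)=(x^\star,u^\star)$, the left side of (9) equals $N_t+\langle w_t,\Delta_t\rangle+\langle w_t,z_t-x^\star\rangle$, where

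$$N_t=\big[\varphi_i(x_t)-\varphi_i(x^\star)-\langle D_is^\star,x_t-x^\star\rangle\big]+\langle D_i(u_t-u^\star),z_t-x^\star\rangle.$$

The bracket is nonnegative, since (7) and separability give $D_is^\star\in\partial\varphi_i(x^\star)$. The other term has mean $\langle u_t-u^\star,z_t-x^\star\rangle\ge0$, by monotonicity of $\partial h$. Thus $\mathbb E_tN_t\ge0$, while $\mathbb E_t\langle w_t,z_t-x^\star\rangle=S_t$. Multiply (9) by $2\gamma$, add $\gamma^2\|w_t\|^2$ to both sides and take $\mathbb E_t$.

(b) The functions $\xi_i=\psi_i+\sum_{B\in T_i}d_B\omega_B$ are convex and $L$-smooth, and their average is $f$. Write $w_t=a_i-c_i$, where

$$a_i=\nabla\xi_i(z_t)-\nabla\xi_i(x^\star),\qquad c_i=b_i-D_i\,\mathbb E_tb_i,\qquad b_i=\alpha_{i,t}-\nabla\psi_i(x^\star).$$

Then $\mathbb E_t\|a_i\|^2\le LS_t$ by (F2), and $\mathbb E_t\|c_i\|^2\le M_t$ by (6). Now use $\|w_t\|^2\le2\|a_i\|^2+2\|c_i\|^2$.

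(c) Each entry is replaced with probability $q/n$. By (F2) and monotonicity of $\nabla\omega$, the replacement values satisfy $\frac1n\sum_j\|\nabla\psi_j(z_t)-\nabla\psi_j(x^\star)\|^2\le LS_t$. ∎

**Lemma 3 (Summable variance).** *For $0<\gamma<1/(2L)$ and every $t\ge0$,*

$$\mathbb E\|y_{t+1}-y^\star\|^2+\sum_{k=0}^t\mathbb E\big[\|\Delta_k+\gamma w_k\|^2+\theta\gamma^2\|w_k\|^2\big]\le K.$$

*Proof.* Let $\mathcal S=\sum_{k\le t}\mathbb ES_k$ and $\mathcal W=\sum_{k\le t}\mathbb E\|w_k\|^2$. Summing (c) gives $\sum_{k\le t}\mathbb EM_k\le L\mathcal S+\frac nqM_0$. Summing (b) then gives $\mathcal W\le4L(\mathcal S+\frac nqH_0)$. Finally, summing (a) gives

$$\mathbb E\|y_{t+1}-y^\star\|^2+\sum_{k\le t}\mathbb E\|\Delta_k+\gamma w_k\|^2\le R^2-2\gamma\mathcal S+\gamma^2\mathcal W\le K-\theta\gamma^2\mathcal W.\qquad∎$$

### C.2 Linear convergence: proof of Theorem 3

We first sharpen Lemma 2(b). Since $\mathbb E_tc_i=0$ and $\mathbb E_ta_i=m_t$,

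$$-2\mathbb E_t\langle a_i,c_i\rangle=-2\mathbb E_t\langle a_i-m_t,c_i\rangle\le2\big(\mathbb E_t\|a_i\|^2-\|m_t\|^2\big)+\tfrac12M_t.$$

The function $f$ is $\mu$-strongly convex, and so is $\xi_i$ as a function of the coordinates in $T_i$. Put $\sigma_t=\|z_t-x^\star\|_{D^{-1}}^2=\mathbb E_t\|P_i(z_t-x^\star)\|^2$. Then (F3) gives $\|m_t\|^2\ge\mu S_t$ and $\mathbb E_t\|a_i\|^2\le(L+\mu)S_t-L\mu\sigma_t$. Therefore

$$\mathbb E_t\|w_t\|^2\le3\mathbb E_t\|a_i\|^2-2\|m_t\|^2+\tfrac32M_t\le(3L+\mu)S_t-3L\mu\sigma_t+\tfrac32M_t.$$

Insert this in Lemma 2(a) and add $2\gamma^2n/q$ times Lemma 2(c). For $V_t=\|y_t-y^\star\|^2+\frac{2\gamma^2n}qM_t$ we obtain

$$\mathbb E_tV_{t+1}\le V_t-\gamma\big(2-\gamma(5L+\mu)\big)S_t-3\gamma^2L\mu\,\sigma_t-\tfrac{\gamma^2}2M_t.$$

The $S_t$ term can be dropped, since $\gamma(5L+\mu)\le6\gamma L\le2$. Next,

$$y_t-y^\star=z_t-x^\star+\gamma D\big(\nabla h(z_t)-\nabla h(x^\star)\big).$$

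As $\nabla h$ is Lipschitz and monotone, this yields

$$\frac{\|y_t-y^\star\|^2}{d(1+\gamma dL_h)^2}\le\frac{\|z_t-x^\star\|^2}d\le\sigma_t\le\|y_t-y^\star\|_{D^{-1}}^2\le V_t.$$

The lower bound on $\sigma_t$ gives $\mathbb E_tV_{t+1}\le(1-\rho)V_t$. The upper bound then gives $\mathbb E\|z_t-x^\star\|^2\le d(1-\rho)^tV_0$, which is the claim. ∎

### C.3 Sublinear convergence, dense updates: proof of Theorem 1

By (F2), and because $z_k\in\partial h^*(u_k)$,

$$f(x_k)-f(x)\le\langle v_k-e_k,x_k-x\rangle+\tfrac L2\|\Delta_k\|^2,\qquad h^*(u_k)-h^*(u)\le\langle z_k,u_k-u\rangle.$$

Hence $\mathcal L(x_k,u)-\mathcal L(x,u_k)$ is at most the left side of (9) plus

$$\tfrac L2\|\Delta_k\|^2-\langle e_k,\Delta_k\rangle-\langle e_k,z_k-x\rangle.$$

Apply Lemma 1, together with $\frac L2\le\frac1{4\gamma}$ and $-\langle e_k,\Delta_k\rangle\le\gamma\|e_k\|^2+\frac1{4\gamma}\|\Delta_k\|^2$. The terms in $\|\Delta_k\|^2$ cancel. Summing over $k$ and using Jensen's inequality gives, on every run and for all $(x,u)\in\operatorname{dom}g\times\operatorname{dom}h^*$,

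$$
\begin{aligned}
(t+1)\big[\mathcal L(\bar x_t,u)-\mathcal L(x,\bar u_t)\big]\le{}&\frac{\|y_0-y\|^2-\|y_{t+1}-y\|^2}{2\gamma}\\
&+\sum_{k=0}^t\big(\gamma\|e_k\|^2-\langle e_k,z_k-x\rangle\big).
\end{aligned}\tag{10}
$$

For deterministic $x$, the last sum has expectation at most $K/(\theta\gamma)$, by (8) and Lemma 3. This proves (3).

For (4), take $x=x^\star$ and $u\in\partial h(\bar x_t)$ in (10). By (F1), $\mathcal L(\bar x_t,u)=\mathcal P(\bar x_t)$ and $\mathcal L(x^\star,\bar u_t)\le\mathcal P(x^\star)$. Subgradients of $h$ have norm at most $\beta_h$, so $\|y-y^\star\|\le2\gamma\beta_h$. Consequently

$$
\begin{aligned}
\|y_0-y\|^2-\|y_{t+1}-y\|^2&=R^2-\|y_{t+1}-y^\star\|^2+2\langle y_{t+1}-y_0,y-y^\star\rangle\\
&\le R^2-\|y_{t+1}-y^\star\|^2+\|y_{t+1}-y_0\|^2+4\gamma^2\beta_h^2\\
&\le3R^2+\|y_{t+1}-y^\star\|^2+4\gamma^2\beta_h^2.
\end{aligned}
$$

By Lemma 3 this has expectation at most $4K+4\gamma^2\beta_h^2$. The sum in (10) does not involve $u$, so its bound is unchanged, and (4) follows. ∎

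### C.4 Sublinear convergence, sparse updates

**Proof of Theorem 2.** Let $r_t=G_\gamma(y_t)-y_t$. On each block $B\in T_i$, the operators $\operatorname{prox}^{D^{-1}}_{\gamma g}$ and $\operatorname{prox}_{\gamma\varphi_i}$ both act as $\operatorname{prox}_{\gamma d_Bg_B}$. On $T_i$, their inputs in $G_\gamma(y_t)$ and in (2) differ by $\gamma e_t$, and their outputs differ by $P_ir_t-\Delta_t$. Nonexpansiveness of $\mathrm{Id}-\operatorname{prox}$ gives $\|P_ir_t-\Delta_t-\gamma e_t\|\le\gamma\|e_t\|$. Since $e_t=w_t-D_im_t$,

$$\|P_ir_t\|\le\|\Delta_t+\gamma w_t\|+\gamma\|D_im_t\|+\gamma\|e_t\|.$$

By Cauchy–Schwarz and (8),

$$\frac{\|r_t\|^2}d\le\mathbb E_t\|P_ir_t\|^2\le\Big(1+\frac2\theta\Big)\,\mathbb E_t\big[\|\Delta_t+\gamma w_t\|^2+\theta\gamma^2\|w_t\|^2\big].$$

Lemma 3 now gives (5).

Almost sure convergence follows by a standard argument. The theorem of Robbins and Siegmund (1971) states that a nonnegative adapted sequence with $\mathbb E_tX_{t+1}\le X_t+\varepsilon_t$ converges almost surely if the $\varepsilon_t\ge0$ are adapted and almost surely summable. By Lemmas 2(a) and 3, it applies to $X_t=\|y_t-y^\star\|^2$ for each fixed point $y^\star$.

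Using a countable dense set of fixed points, we find that almost surely $\|y_t-y^\star\|$ converges for all fixed points at once. Also $r_t\to0$ almost surely, by (5). Thus $(y_t)$ is bounded and, since $G_\gamma$ is continuous, has a fixed point as a cluster point. The distance to that point converges, necessarily to zero. By Appendix B and continuity of the proximal operator, $z_t$ converges to a solution. ∎

**Proof of Proposition 1.** Here $\theta=1/2$. Keep the term $N_k$ that was discarded in Lemma 2(a). Summing and using Lemma 3,

$$\sum_{k\le t}\mathbb E[S_k+N_k]\le\frac{R^2+2K}{2\gamma}\le\tfrac92LK.$$

Split $\mathcal P-\mathcal P(x^\star)=\Phi+\Gamma$ into the convex functions

$$\Phi(x)=(f+h)(x)-(f+h)(x^\star)+\langle s^\star,x-x^\star\rangle,\qquad\Gamma(x)=g(x)-g(x^\star)-\langle s^\star,x-x^\star\rangle.$$

Convexity of $f+h$ gives $S_k+\langle u_k-u^\star,z_k-x^\star\rangle\ge\Phi(z_k)$.

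Let $\hat x_k=z_k+D\,\mathbb E_k\Delta_k$. On block $B$ this is the mean of $x_k$ given the past and the event $B\in T_i$. Jensen's inequality on each block shows that the bracket in $N_k$ has conditional mean at least $\Gamma(\hat x_k)$. Therefore $S_k+\mathbb E_kN_k\ge\Phi(z_k)+\Gamma(\hat x_k)$.

We average over $k$ and then move $\Gamma$ to the point $\bar z_t$, as in Yurtsever et al. (2021, Corollary 1). Since $\Gamma$ is $2\beta_g$-Lipschitz,

$$(t+1)\big(\mathbb E\,\mathcal P(\bar z_t)-\mathcal P(x^\star)\big)\le\tfrac92LK+2\beta_gd\ \mathbb E\Big\|\sum_{k\le t}\mathbb E_k\Delta_k\Big\|.$$

The last sum equals $y_{t+1}-y_0$ minus the martingale $\sum_{k\le t}(\Delta_k-\mathbb E_k\Delta_k)$. Lemma 3 gives $\mathbb E\|y_{t+1}-y_0\|\le2\sqrt K$. It also bounds the second moment of the martingale by

$$\sum_{k\le t}\mathbb E\|\Delta_k\|^2\le3\sum_{k\le t}\mathbb E\big[\|\Delta_k+\gamma w_k\|^2+\tfrac12\gamma^2\|w_k\|^2\big]\le3K.$$

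The claim follows since $2+\sqrt3\le4$. ∎
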